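\documentclass[journal,comsoc,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\hk}{\hat{\mathbf{k}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}

\title{The Cost of Releasing Channels in\\ Stochastic Multi-User Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-user bandit model of Bande, Magesh and Veeravalli is studied with its fairness rule enforced throughout: a user stays on a channel for at most $T_x$ slots, and after every stay keeps off it for $T_x$ slots. There are $K$ users and $M$ channels, each serving up to $N$ users. It is shown that the rule changes the order of the regret, even if the users share all their observations. Two families of systems are identified, one with far more channels than users and one with far more users than channels, in which the optimal worst-case regret for a known gap bound $\Delta$ is $\Theta(\Delta^{-2}\log T)$ whenever $\max\{\Delta^{-4},T^{\beta}\}\le T_x\le T$ for a fixed $\beta>0$. Without the rule it is $O(\Delta^{-1}\log T)$. For fixed $N$, large $K$, large $T_x$, and $K^2/(MN)$ close to a non-integer $\lambda$, the optimal exponent of $1/\Delta$ is shown to be $1/(1-2^{-\lceil\lambda\rceil})$, up to a factor $\log T$ in the regret. Constants depend on $K$, $M$ and $N$. The matching policies know the horizon $T$ and share observations. In part of the second family no communication is needed, provided the mean rewards at load $N$ are at least $\Delta$.
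\end{abstract}

\section{Introduction}
Multi-user multi-armed bandits are a standard model for radios that must learn to share a set of channels \cite{survey}. Bande, Magesh and Veeravalli \cite{bmv} allow up to $N$ users to earn rewards on one channel, so that the number of users $K$ may exceed the number of channels $M$. Given a lower bound $\Delta$ on the normalized gap between the two best system rewards, they obtain regret $O(\Delta^{-2}\log T)$.

One would expect $\Delta^{-2}$ to be improvable to $\Delta^{-1}$. This is possible for uncoordinated users who sense collisions and earn nothing from them \cite{sic}, and for a central allocator with load-dependent rewards \cite{zuo}. However, the model of \cite{bmv}, like its predecessor \cite{bv}, also contains a fairness condition, which we call the \emph{release rule}. A user may hold a channel for at most $T_x$ slots, and must then stay away from it for $T_x$ slots. The rule is regarded in \cite{bmv} as harmless, since users can rotate through an optimal configuration, and $T_x$ does not appear in the regret bounds.

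We show that the rule limits how often the users can explore the channels during the first $T_x$ slots. If $p$ exploration passes are possible, the regret is governed by
\begin{equation}\label{eq:phi}
\Phi_p=\min\{\Delta^{-\alpha_p},T_x^{\gamma_p}\}+\min\{\Delta^{-1},\sqrt T\},\qquad
\alpha_p=\frac{1}{1-2^{-p}},\quad \gamma_p=\frac1{2-2^{-p}} .
\end{equation}
Thus $\alpha_p=2,\frac43,\frac87,\dots$ and $\gamma_p=\frac23,\frac47,\frac8{15},\dots$. In $T_x$ slots a channel can be entered $K$ times, and $N$ entries suffice to see all its loads, so a count of switches suggests about $K/N$ passes. We give two constructions in which the true number is far smaller.

In the first, exploration forces some user to abandon every channel of a configuration that may turn out to be optimal. For fixed $N$, large $K$ and $K^2/(MN)$ close to a non-integer $\lambda$, this leaves exactly $\lceil\lambda\rceil$ passes. In the second, $K$ is between $MN/4$ and $3MN/4$, and a subset-sum structure places the optimal configurations so far apart that the users cannot visit them all. This leaves exactly one pass when $M\ge256$ and $N\ge64M\log_2M$. With one pass and polynomially large $T_x$, the order $\Delta^{-2}\log T$ of \cite{bmv} cannot be improved.

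Our lower bounds allow unlimited communication, and hence apply to uncoordinated users. The matching policy uses communication, which we remove in a special case with $K>M$. A new policy is needed even there, because the estimation phases of \cite{bmv} revisit channels and so break the rule when $T_x$ is large.

The closest earlier work concerns a single learner with limited adaptivity. The exponents $\gamma_p$ and the corresponding time grid come from batched bandits \cite{perchet,gao}. Simchi-Levi and Xu \cite{slx} obtain them under a total switching budget, by showing that a good policy must cover the arms repeatedly, and they relate general switching costs to shortest tours. We use this covering argument. Agarwal, Khanna and Patil \cite{akp} obtain the same exponents for multi-pass streaming bandits, and we borrow their way of abandoning a trial early. In these works the number of batches, switches or passes is an input. Here it has to be derived from constraints on individual users, and this derivation is our contribution. Irrevocable bandits \cite{farias} and blocking bandits \cite{blocking} also forbid returning to an arm, but they close the arm to the whole system. In our model it remains open to the other users.

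\section{System Model and Notation}\label{sec:model}
We assume $2N\le K<MN$. In each slot every user chooses a channel, and the \emph{load} of a channel is the number of users on it. A user on channel $m$ at load $n$ receives a reward in $[0,1]$ whose distribution depends only on the \emph{cell} $(m,n)$. Given the choices, rewards are independent across users and slots. The mean $\mu(m,n)$ is nonincreasing in $n$ and is zero for $n>N$.

A configuration $\bk=[k(1),\dots,k(M)]$ lists the loads, and it is \emph{admissible} if no load exceeds $N$. Its system reward is $J(\bk)=\sum_mk(m)\mu(m,k(m))$. Let $J_1$ be the largest value of $J$ and $J_2$ the next lower value ($-\infty$ if there is none). As in \cite{bmv}, several configurations may attain $J_1$. The regret is
\[\mathbb E[R(T)]=\sum_{t=1}^T\mathbb E[J_1-J(\bk_t)].\]
For $0\le\Delta\le1/(16MN^2)$, let $\mathcal M_\Delta$ be the set of instances that have an admissible optimal configuration and satisfy $J_1-J_2\ge2MN\Delta$. The value $\Delta=0$ means that no gap is known, and then $\Delta^{-1}=\infty$.

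Under the release rule, a stay on a channel lasts at most $T_x$ slots, and a user may enter a channel only if it has not used that channel in the preceding $T_x$ slots. We thus read the condition in \cite{bmv} as applying to every stay. If it applied only to stays of full length, a user could hold one channel for all but one slot in every $T_x$. We take $2\le T_x\le T$. The consequence that drives our lower bounds is that
\begin{equation}\label{eq:once}
\text{in any $T_x$ consecutive slots, a user has at most one stay on each channel.}
\end{equation}

Let $R^*$ be the infimum, over policies that always obey the rule, of the worst-case regret on $\mathcal M_\Delta$. These policies know $K,M,N,\Delta,T_x,T$, and may randomize, pool all observations and decide jointly. Constants in $O$, $\Omega$ and $\Theta$ depend on $K,M,N$ and $p$, in some cases exponentially, but never on $\Delta$, $T_x$ or $T$. We have not optimized numerical constants. We write $Q=\min\{K,M\}$, and $\be_m$ for the $m$-th unit vector. A user has \emph{visited} a channel if it is on it or has been on it.

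\section{Policy for Multi-User Bandits under the Release Rule}\label{sec:policy}
The policy has an estimation phase of $p$ passes, followed by an allocation phase. We will show that it can be carried out if
\begin{align}
&p=1\quad\text{and}\quad K\ge N(10+\sqrt Q),\qquad\text{or}\label{eq:u1}\\
&p\ge2\quad\text{and}\quad K\ge\sqrt{(p-1)MN}+120\sigma,\quad\text{where }\sigma=\sqrt{pN^3K}+(NK^2)^{1/3}.\label{eq:u2}
\end{align}
Let $H=T_x/(C_0\log T)$ for a large constant $C_0$, and suppose for now that $H\ge1$. Set
\[
\rho=\min\{\Delta^{-\alpha_p},H^{\gamma_p}\},\qquad \epsilon_i=\rho^{-(1-2^{-i})},\qquad \tau_i=\lceil4\epsilon_i^{-2}\log T\rceil,\qquad w_s=\sqrt{(\log T)/s}.
\]
Then $\epsilon_0=1$, $\epsilon_{i-1}/\epsilon_i^2=\rho$ and $\epsilon_p^{-2}\le H$.

The policy keeps lower estimates $\ell(m,n)$, initially zero, and a shortlist $W$ of $Q$ channels, initially arbitrary. A \emph{placement} is a vector of loads in $\{0,\dots,N\}$, for any number of users. Its estimated value is $F(\by)=\sum_my(m)\ell(m,y(m))$. We denote by $\hk$ a placement of $K$ users on $W$ that maximizes $F$.

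A \emph{trial} of the cell $(m,n)$ in pass $i$ keeps $n$ users on $m$ for up to $\tau_i$ slots. Let $\hat\mu_s$ be the average reward of one of them after $s$ slots. A completed trial has \emph{score} $\max\{0,\hat\mu_{\tau_i}-w_{\tau_i}\}$, and an abandoned trial has score zero. The new value of $\ell(m,n)$ is the largest score obtained in the pass by a cell $(m,n')$ with $n'\ge n$, or zero if there is none. Ties between channels are broken by index.

\begin{algorithm}[h]
\caption{Estimation phase for $p=1$}\label{alg:one}
\begin{algorithmic}
\State Spread the users over channels $2,\dots,M$, with at most $2N$ on each
\For{$m=1$ to $M$}
\State Any users on $m$ move to $m-1$
\State Among users who have not visited $m$, choose the $N$ who have explored the fewest retained channels
\State They explore $m$: they enter one at a time, with a complete trial after each entry
\State Compute $\ell(m,\cdot)$, and retain the (at most) $Q$ explored channels with the largest $\ell(\cdot,1)$
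\EndFor
\State Let $W$ be the set of retained channels, and compute $\hk$
\end{algorithmic}
\end{algorithm}

For $p\ge2$, the trials must also have low regret. During a trial of $(m,n)$, the other $K-n$ users form a placement $\by$ on $W\setminus\{m\}$ that maximizes $F$. The trial is skipped if no such placement exists, and it is abandoned as soon as
\begin{equation}\label{eq:stop}
n(\hat\mu_s+w_s)+F(\by)<F(\hk)-K\epsilon_{i-1}.
\end{equation}
Here $\ell$, $W$ and $\hk$ are those from the start of the pass. The order of the trials and the choice of the users who move are given in the proof of Lemma~\ref{lem:legal}.

\begin{algorithm}[h]
\caption{Estimation phase for $p\ge2$}\label{alg:multi}
\begin{algorithmic}
\For{pass $i=1$ to $p$}
\State \textbf{Screening}: try $(m,1)$ for every $m\notin W$
\State Let $V$ consist of $W$ and the (at most) $K$ screened channels with the largest scores
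\State \textbf{Refinement}: try $(m,n)$ for every $m\in V$ and $n\in[N]$
\State Update $\ell$, let $W$ be the $Q$ channels of $V$ with the largest $\ell(\cdot,1)$, and update $\hk$
\EndFor
\end{algorithmic}
\end{algorithm}

Time is divided into \emph{blocks} of $T_x$ slots, and the estimation phase ends within the first block. In a \emph{reseating}, all users change channels simultaneously so as to form a prescribed admissible configuration. There is a reseating at the start of every later block.

\begin{algorithm}[h]
\caption{Allocation phase}\label{alg:alloc}
\begin{algorithmic}
\State Reseat to $\hk$, and play it for the rest of block 1 and for block 2
\If{$\epsilon_p\le\Delta$}
\State Play $\hk$ in all remaining blocks
\Else
\For{each admissible $\bk$, in a test block of its own}
\State Play $\bk$, and let $\hat J_s$ be its average system reward after $s$ slots
\State As soon as $\hat J_s+Kw_s<F(\hk)$, discard $\bk$ and reseat to $\hk$ for the rest of the block
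\EndFor
\State Run UCB on the remaining configurations, with one block per pull
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}
We first show that the policy can obey the rule, and then bound its regret.

\begin{lem}\label{lem:hall}
Let $\bk$ be admissible. Among the channels it uses, suppose that each user is barred from at most $a$ channels and each channel is barred to at most $b$ users. If $Na+b\le K$, the users can form $\bk$ with no user on a channel barred to it.
\end{lem}
\begin{IEEEproof}
Give channel $m$ exactly $k(m)$ seats. Every user may take at least $K-Na$ seats, so Hall's condition holds for sets of at most $K-Na$ users. A larger set has more than $b$ users, so every seat is open to one of them.
\end{IEEEproof}

Taking $a=1$ and $b=N$ shows that the rule causes no regret on $\mathcal M_\Delta$ when the means are known. The next lemma is a standard proximity argument from integer programming; see \cite{ew}.

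\begin{lem}\label{lem:prox}
Let $|d|\le N$. If $K-d$ users can be placed on $W$, then some placement $\by^d$ of them that maximizes $F$ differs from $\hk$ on at most $2N$ channels.
\end{lem}
\begin{IEEEproof}
Take a maximizer that differs from $\hk$ on the fewest channels. The nonzero differences $y^d(m)-\hat k(m)$ lie in $[-N,N]$ and sum to $-d$. Starting from $d$, add them one at a time, choosing a term of sign opposite to the running sum whenever that sum is nonzero. All running sums lie in $[-N,N]$. If there are more than $2N$ terms, two running sums coincide, so some nonempty set of differences sums to zero.

Exchange the loads of $\by^d$ and $\hk$ on this set. Both totals are preserved, as is the sum of the two values of $F$. Hence both new placements are maximizers, contradicting minimality.
\end{IEEEproof}

\begin{lem}\label{lem:legal}
Under \eqref{eq:u1} or \eqref{eq:u2}, and for $C_0$ large enough, the policy can be carried out within the release rule, whatever rewards are observed. The estimation phase consists of $O(1)$ trials and $O(1)$ other slots.
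\end{lem}
\begin{IEEEproof}
We show that no user re-enters a channel during estimation or in the first two reseatings. The stated counts bound the length of estimation by $O(\epsilon_p^{-2}\log T)$, which is less than $T_x$ for large $C_0$. Before any later reseating, the preceding $T_x$ slots contain at most three assignments of users, all admissible. Lemma~\ref{lem:hall} then applies with $a=3$ and $b=3N$, since $K\ge6N$.

\emph{One pass.} Before its turn, channel $m$ has been visited only by its initial occupants, and those who remain on it have never moved. So all moves in Algorithm~\ref{alg:one} are first visits, and a channel has at most $2N+N+2N=5N$ visitors.

When explorers are chosen, the numbers of retained channels explored by the users sum to at most $NQ$, and at least $K-3N$ candidates are passed over. A chosen user has therefore explored at most $NQ/(K-3N)\le\sqrt Q$ retained channels. In the end each user has explored at most $1+\sqrt Q$ channels of $W$, and visited at most $3+\sqrt Q$. Lemma~\ref{lem:hall} with $a=4+\sqrt Q$ and $b=6N$ gives both reseatings.

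\emph{Several passes: the list of moves.} The users start in $\hk$. Let $h=\lceil\sigma/N\rceil$. From $\sigma\le K$ and $\sigma^2\ge pN^3K$ we get $pN^3\le\sigma$, so $p\le h$ and $Nh\le2\sigma$.

Number the seats on each channel, and let a load of $n$ fill the first $n$ seats. A \emph{transfer} takes one slot. It closes the last filled seat of one channel and opens the next seat of another. Any two admissible configurations are joined, through admissible ones, by at most $K$ transfers that open at most $N$ seats per channel.

In pass $p$, a screened channel is \emph{dropped} once $K$ screened channels rank above it. It is never entered again. All other channels, and all channels in earlier passes, are \emph{live}. Each pass has three stages, of which the first two are empty if $W=[M]$.

\begin{enumerate}
\item The users move to the first screening configuration $\by^1+\be_m$.
\item During screening, $\by^1$ is kept fixed. Call the single user outside $W$ the \emph{scout}. After a trial the scout \emph{steps} to an unscreened channel that it has not visited. A transfer to an unscreened channel is made instead if there is no such channel, if the scout has made $h$ steps since its appointment, or if it is the first scout of the pass.
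\item For refinement, associate $d=n-\hat k(m)$ with each cell $(m,n)$ that is not skipped. Then $\by^d$ exists, and we take $\by^0=\hk$. If $y^d(m)=\hat k(m)$, then $\by^d+d\be_m$ is a valid trial configuration, because any improvement off $m$ would improve $\by^d$. Such cells are tried in at most $2N+1$ groups of equal $d$. By Lemma~\ref{lem:prox}, at most $4N^2$ cells remain, and each forms a group of its own.
\end{enumerate}

In stages 1 and 3, the list of transfers is known when the stage begins. Stage 3 has at most $7N^2$ groups and $2KN$ cells. Consecutive cells of a group are at most $N$ transfers apart, and these transfers open at most $N^2$ seats on a channel in total.

Suppose that no user has visited more than $K$ live channels. A scout can then run out of unvisited channels only when at most $K$ remain unscreened, so stage 2 has at most $1+M/h+K$ transfers. Over all passes, at most $p(N+1+7N^3+N^2)\le10\sigma$ seats are opened on each channel, including by steps, and the number of transfers is at most
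\[X=p(12N^2K+M/h).\]
By \eqref{eq:u2}, $pM\le2K^2/N$. Hence
\[X/h\le12pN^3K/\sigma+2NK^2/\sigma^2\le14\sigma .\]

\emph{Several passes: the choice of users.} Define $A$ by $NA=K-110\sigma$. Consider a transfer that closes the seat of user $u$ and opens a seat on channel $m$. We \emph{select} two other users $v$ and $v'$. Then $v$ moves to $m$, $v'$ takes the seat of $v$, and $u$ takes the seat of $v'$.

A user is \emph{eligible} if it has been selected fewer than $h$ times, and it is on a live channel from which fewer than $Nh$ selections have been made. We select eligible users, first $v\ne u$ and then $v'$, such that:
\begin{itemize}
\item $v$ has not visited $m$, and has entered at most $A$ live channels by steps;
\item $v'$ has not visited the channel of $v$, and $u$ has not visited the channel of $v'$;
\item the seat of $v'$ is not closed in the next $\lceil X/h\rceil$ transfers of the stage.
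\end{itemize}
The last condition, in the spirit of Belady's paging rule \cite{belady}, keeps $u$ from being displaced too often. In stage 2 it is automatic, since no seat on $W$ is closed.

Suppose inductively that all selections so far have succeeded and that at most $X$ transfers have been made. A channel is entered initially, at an opened seat, or in place of a selected user. It thus has at most $N+10\sigma+Nh\le13\sigma$ visitors.

Between two moves of a user in the role of $u$, either a new stage begins, or that user is selected, or at least $X/h$ transfers are made. So it makes at most $3p+2h$ such moves. Adding its initial channel, its steps and its selections, the number of live channels it has visited is at most
\[(3p+2h)+1+(A+h)+h\le A+8h\le K .\]
This justifies the count for stage 2, so the next transfer is also among the first $X$.

At most $2X/h$ users have been selected $h$ times. At most $N\cdot2X/(Nh)$ users are on channels with $Nh$ selections, and at most one is on a dropped channel. So at most $57\sigma$ users are ineligible.

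The steps onto channels that are still live number at most $(p-1)M+2K$. By \eqref{eq:u2},
\[(NA)^2\ge(p-1)MN+100\sigma^2\ge N\big((p-1)M+2K\big),\]
so at most $NA$ users have made more than $A$ of these steps. The conditions on $v$ therefore exclude at most $57\sigma+1+13\sigma+NA<K$ users. The conditions on $v'$ exclude at most
\[57\sigma+13\sigma+N(A+8h)+15\sigma\le NA+101\sigma<K\]
users. Both selections succeed, which completes the induction.

The final $\hk$ uses only live channels. Lemma~\ref{lem:hall} with $a=A+8h+1$ and $b=13\sigma+N$ gives both reseatings.
\end{IEEEproof}

Let $\mathcal G$ be the event that every $\hat\mu_s$ is within $w_s$ of its mean and every $\hat J_s$ is within $Kw_s$ of its mean. There are $O(1)$ trials and test blocks, so Hoeffding's inequality gives $\Pr(\mathcal G^c)=O(1/T)$.

\begin{lem}\label{lem:est}
On $\mathcal G$, after pass $i$ we have $J_1-K\epsilon_i\le F(\hk)\le J(\hk)$, and every trial has regret $O(\rho\log T)$.
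\end{lem}
\begin{IEEEproof}
The score of a completed trial in pass $i$ lies in $[\mu(m,n)-\epsilon_i,\mu(m,n)]$. By monotonicity $\ell\le\mu$, so $F\le J$. Fix an admissible optimum $\bk^*$, and write $\mu^*_m=\mu(m,k^*(m))$ for the channels it uses. We claim that after pass $i$, for each such channel $m$,
\begin{equation}\label{eq:inv}
\ell(m,k^*(m))\ge\mu_m^*-\epsilon_i\ \text{ if }m\in W,\qquad
\min_{m'\in W}\ell(m',1)\ge\mu^*_m-\epsilon_i\ \text{ if }m\notin W.
\end{equation}
This is clear for $i=0$. It is also clear for Algorithm~\ref{alg:one}, which completes a trial of every cell.

Given \eqref{eq:inv}, move each user of $\bk^*$ that is outside $W$ to an empty channel of its own in $W$. There are enough, because $|W|=K$ whenever $W\ne[M]$. In the resulting placement $\bz$, the estimate for each user is at least its mean reward in $\bk^*$ minus $\epsilon_i$. Thus $F(\hk)\ge F(\bz)\ge J_1-K\epsilon_i$.

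Now consider pass $i+1$. Deleting from $\bz$ the users that came from $m$ shows that the trial of $(m,k^*(m))$ is not skipped and has
\[F(\by)\ge J_1-k^*(m)\mu_m^*-K\epsilon_i.\]
If $m\notin W$, deleting just one of them shows that the trial of $(m,1)$ has $F(\by)\ge J_1-\mu(m,1)-K\epsilon_i$. In neither trial can \eqref{eq:stop} hold.

Hence $m$ gets the new estimate $\ell(m,k^*(m))\ge\mu^*_m-\epsilon_{i+1}$ if $m\in V$. If $m\notin V$, its screening score is at least this large. If $m$ is left out of the new $W$, then in either case $Q$ channels of $V$ have $\ell(\cdot,1)\ge\mu^*_m-\epsilon_{i+1}$. This proves \eqref{eq:inv}.

For $p=1$, a trial lasts $\tau_1=O(\rho\log T)$ slots. For $p\ge2$, a trial in pass $i$ that continues after $s$ slots has system reward at least
\[n\mu(m,n)+F(\by)\ge J_1-2K\epsilon_{i-1}-2Nw_s.\]
Summing over $s$ gives regret $O(\epsilon_{i-1}\tau_i+\sqrt{\tau_i\log T})=O(\rho\log T)$.
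\end{IEEEproof}

\begin{thm}\label{thm:upper}
If \eqref{eq:u1} or \eqref{eq:u2} holds, then $R^*=O(\Phi_p\log T)$.
\end{thm}
\begin{IEEEproof}
We use the following bound \cite[Theorems 7.1 and 7.2]{ls}. With $d$ arms, $\varsigma$-subgaussian rewards, gaps $\delta_j$ and $n$ pulls, UCB has regret at most
\[3\sum_j\delta_j+\min\Big\{\sum_{j:\delta_j>0}\frac{16\varsigma^2\log n}{\delta_j},\ 8\varsigma\sqrt{dn\log n}\Big\}.\]
For blocks, $\varsigma=K\sqrt{T_x}/2$, $n\le\lceil T/T_x\rceil$, and positive gaps are at least $\Delta T_x$. The second term is then $O(\min\{\Delta^{-1},\sqrt T\}\log T)$. If $H<1$, we run UCB on all admissible configurations from the start, and the first term is $O(T_x)=O(\log T)$.

Let $H\ge1$. The event $\mathcal G^c$ contributes $O(1)$. On $\mathcal G$, estimation costs $O(\rho\log T)$ by Lemmas~\ref{lem:legal} and~\ref{lem:est}. If $\epsilon_p\le\Delta$, then $J(\hk)\ge J_1-K\Delta>J_2$, and there is no further regret.

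Otherwise $\rho=H^{\gamma_p}$, so $T_x\epsilon_p=C_0\rho\log T$. An optimal configuration is never discarded. A configuration that survives $s$ slots of its test is within $K\epsilon_p+2Kw_s$ of $J_1$, and $w_{T_x}\le\epsilon_p$. Hence the rest of the first two blocks, the test blocks and the first term of the UCB bound each contribute $O(T_x\epsilon_p)$.
\end{IEEEproof}

We next remove communication in a case with $K>M$. Signalling through collisions is taken from \cite{sic}. Since a user cannot enter and leave a channel repeatedly, we encode each message in the length of a single stay.

\begin{thm}\label{thm:nocomm}
Let $M\ge10^4$, $K=qN$ for an integer $q\in[M/4,3M/4]$, $\Delta>0$, and $T_x\ge C_1\Delta^{-2}\log T$ for a suitable $C_1=C_1(K,M,N)$. Suppose that users have IDs and a common clock, know the parameters, and observe only their own rewards. There is a policy that obeys the rule and has regret $O(\Delta^{-2}\log T)$ on every instance in $\mathcal M_\Delta$ with $\min_m\mu(m,N)\ge\Delta$.
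\end{thm}
\begin{IEEEproof}
Form $q$ teams of $N$ users, with team $j$ starting on channel $j$. Between operations, each team is alone on a channel. A team counts as having visited a channel if any member has. A channel is \emph{spare} for a set of teams if it is empty, none of them has visited it, and fewer than $400$ teams have visited it. The routes and starting times below are fixed in advance.

\emph{Estimation.} For $m=1,\dots,M$, the members of the team on $m$ leave one at a time, with $\lceil4\Delta^{-2}\log T\rceil$ slots of sampling before each exit. They go to $m+q$ if $m+q\le M$, and to a spare channel otherwise. Each team measures at most four channels. The member who leaves at load $n$ is responsible for the estimate of $\mu(m,n)$, rounded to the nearest multiple of $\Delta$. With probability $1-O(1/T)$ all errors are at most $\Delta$. One member of team 1, the leader, always leaves last, and so has estimates for all cells measured by its team.

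\emph{Messages.} An outsider who joins a team makes all rewards on that channel zero. Let a tick be $\lceil2\Delta^{-1}\log T\rceil$ slots. Without an outsider, a member sees only zeros during a tick with probability at most $T^{-2}$. An outsider sends an integer $x\ge0$ by staying for $x+1$ ticks, within an interval reserved for the longest message.

\emph{Reports.} Split teams $2,\dots,q$ into at most $100$ groups of at most $M/100$ teams, and hold four sessions per group. In a session, team 1 moves to a channel that is spare for itself and the group. Each team of the group with estimates left to report passes through this channel, one member at a time. It reports the $N$ estimates for one channel and continues to a spare channel. After all sessions, the leader computes the best admissible configuration $\hk$ for the estimates. It is optimal if all errors are at most $\Delta$, since $2K\Delta<J_1-J_2$.

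\emph{Announcement.} For $j=1,\dots,q$, team $j+1$ (team 1 if $j=q$) moves to a channel that is spare for itself and team $j$. An informed member of team $j$ joins it and sends the index of $\hk$. Team $j$ then moves to a spare channel.

Team 1 visits at most $408$ channels and every other team at most $16$, for a total of at most $13M$. Spare channels always exist, because at least $M/4$ channels are empty and
\[13M/400+16M/100+408<M/4.\]
No channel is visited by more than $400+M/100$ teams. Lemma~\ref{lem:hall} with $a=409$ and $b=N(401+M/100)$ gives two reseatings to $\hk$, one immediately and one at slot $T_x+1$. Later blocks use $a=1$ and $b=N$.

Each user computes these reseatings from the fixed routes and from the admissible configuration it has decoded. It therefore obeys the rule even after a decoding error. The protocol lasts $O(\Delta^{-2}\log T)$ slots, which is less than $T_x$ for large $C_1$. With probability $1-O(1/T)$ there is no regret afterwards.
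\end{IEEEproof}

\section{Lower Bound}\label{sec:lower}
Fix a policy that obeys the rule, and let $R$ be its worst-case regret on $\mathcal M_\Delta$. Put $\eta=1/(8N)$ and $g=2MN\Delta\le\eta$. A \emph{base instance} $\mu$ has Bernoulli rewards with means in $[1/4,3/4]$ for $n\le N$, an admissible optimum, and $J_1-J_2\ge\eta$. We write $P$ for the law of the history under $\mu$.

A \emph{direction} is a table $\theta(m,n)\in[0,1]$, zero for $n>N$, with two properties:
\begin{itemize}
\item $\mu+\epsilon\theta$ is nonincreasing in $n$ for $0\le\epsilon\le\eta$;
\item $\phi(\bk)=\sum_mk(m)\theta(m,k(m))$ is integer-valued, and attains a positive maximum at an admissible optimum of $\mu$.
\end{itemize}
Under $\mu+\epsilon\theta$, the regret of $\bk$ is $J_1-J(\bk)+\epsilon(\max\phi-\phi(\bk))$, which is zero or at least $\epsilon$. So this instance is in $\mathcal M_\Delta$ for $g\le\epsilon\le\eta$. We call slot $t$ \emph{informative} for $\theta$ if $\phi(\bk_t)>0$. In other slots the two instances have the same reward distribution.

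\begin{lem}\label{lem:change}
Let $E$ be an event determined by the first $t$ slots. Suppose that on $E$ at most $n$ of these slots are informative, and $\phi<\max\phi$ in at least $n'$ slots of the horizon. Then, for $g\le\epsilon\le\eta$,
\[R\ge\epsilon\,n'\,P(E)^2\,e^{-10K\epsilon^2n}.\]
\end{lem}
\begin{IEEEproof}
Let $P'$ be the law under $\mu+\epsilon\theta$. Let $Z_s$ be the likelihood ratio $dP/dP'$ of the first $s$ slots, and $I_s$ the number of informative slots among them. The nonzero means under $P'$ lie in $[1/4,7/8]$. So the likelihood ratio of one reward has second moment at most $1+64\epsilon^2/7\le e^{10\epsilon^2}$ under $P'$. Hence $Z_s^2e^{-10K\epsilon^2I_s}$ is a $P'$-supermartingale. By the Cauchy--Schwarz inequality,
\[P(E)^2\le P'(E)\,\mathbb E'[Z_t^2\mathbf 1_E]\le P'(E)\,e^{10K\epsilon^2n}.\]
The regret under $P'$ is at least $\epsilon n'P'(E)$.
\end{IEEEproof}

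We use three base instances, each with a finite set of \emph{test directions}.

\emph{(a) Many channels.} Suppose $M>K$, and let $\mu(m,n)=1/2$ for all $n\le N$. For a nonempty set $S$ of channels, let $\theta_S(m,n)=1$ if $m\in S$ and $n\le N$, and zero otherwise. Every admissible configuration is optimal, so $\theta_S$ is a direction. The test directions are those with $|S|=1$. Define
\[p_a=1+\left\lfloor\frac{K(\lceil K/N\rceil-1)}{M-K}\right\rfloor .\]

\emph{(b) One contested seat.} This instance exists for all parameters, and plays the role of the two-armed problem in \cite{slx}. Fix a placement $\bz$ of $K-1$ users with $z(1),z(2)<N$. For $n\le N$, let the $n$-th user on channel $m$ increase the total mean reward of that channel by
\[
\tfrac34\ \text{ if }n\le z(m),\qquad \tfrac12\ \text{ if }m\in\{1,2\}\text{ and }n=z(m)+1,\qquad \tfrac14\ \text{ otherwise.}
\]
The optima are exactly $\bz+\be_1$ and $\bz+\be_2$, and $J_1-J_2\ge1/4$. For $m=1,2$, a test direction has $\theta(m,n)=1/n$ for $z(m)<n\le N$, and is zero elsewhere. It raises one increment from $1/2$ to $1/2+\epsilon$, so the increments, and hence the means, remain nonincreasing. Define $p_b=2K+1$.

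\emph{(c) Distant optima.} Suppose that $N\ge8$ and $MN/4\le K\le3MN/4$, and that an integer $r\ge1$ satisfies $2^r\le N/2$ and $8r+4\le M$. Let $L=2^r$ and $D=\lfloor N/2\rfloor$. We give each channel a set of \emph{preferred} loads in $[N]$.
\begin{itemize}
\item Channel 1 prefers $1,\dots,L$.
\item For $j\in[r]$, channel $2j$ prefers $\{1,1+D\}$, and channel $2j+1$ prefers $\{1,1+D+2^{j-1}\}$.
\item Each of the other $M'=M-2r-1$ channels prefers a single load. These loads sum to $K-K_0$, where $K_0=2r+rD+L$.
\end{itemize}
The last choice is possible, since $M'N\ge3MN/4\ge K$ and
\[K-K_0-M'\ge MN/4-M-(r+1)N/2\ge MN/8-M\ge0 .\]
For $n\in[N]$, set
\[\mu(m,n)=\frac12+\frac1n\Big(\frac14-\eta\,\mathbf 1\{n\text{ is not preferred by }m\}\Big).\]
A channel at load $n$ earns $n/2+1/4$ in total if $n$ is preferred. At any other load, including $0$ and loads above $N$, it earns at least $\eta$ less than $n/2+1/4$.

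Put exactly one channel of each pair $\{2j,2j+1\}$ at its higher preferred load. The pairs then carry $2r+rD+x$ users, where $x$ can be any of $0,\dots,L-1$, and the load $L-x$ on channel 1 completes a configuration. Thus the optima are the configurations in which all loads are preferred, $J_1-J_2\ge\eta$, and every load in $[L]$ occurs on channel 1 in some optimum. Since the total is fixed,
\begin{equation}\label{eq:far}
\text{two optima that differ on channel 1 differ by at least $D$ on one of the $2r$ paired channels.}
\end{equation}
For each $n\in[L]$, a test direction has $\theta(1,n)=1/n$ and is zero elsewhere. The base and perturbed means are nonincreasing, because $(1/4-\eta)/n\ge(1/4+\eta)/(n+1)$ for $n<N$. Define
\[p_c=1+\left\lfloor\frac{4rK}{(L-1)D}\right\rfloor .\]

\begin{thm}\label{thm:lower}
Let $p=p_b$, or $p=p_a$ under the condition in (a), or $p=p_c$ under the conditions in (c). Then $R^*=\Omega(\Phi_p)$. If moreover $p=1$ and $\Delta^3T_x\ge2$, then
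\[R^*=\Omega\big(\Delta^{-2}\log(\Delta^3T_x)\big).\]
Both bounds remain true if only instances with $\min_m\mu(m,N)\ge1/4$ are allowed.
\end{thm}
\begin{IEEEproof}
Every instance used below has $\min_m\mu(m,N)\ge1/4$.

\emph{Step 1: the second term of $\Phi_p$.} Let $\epsilon=\max\{g,\eta/\sqrt T\}$ and $n=\lfloor\eta^2/\epsilon^2\rfloor\in[1,T]$. In instance (b), one of the two optima is, with probability at least $1/2$, played in at most half of the first $n$ slots. Its test direction makes it the unique optimum, by a margin of at least $\epsilon$. By the proof of Lemma~\ref{lem:change}, the same event then has probability at least $e^{-10K}/4$. Hence
\[R=\Omega(\epsilon n)=\Omega(\min\{\Delta^{-1},\sqrt T\}).\]
In particular, $R=\Omega(1)$.

\emph{Step 2: the policy must explore repeatedly.} Take the base instance corresponding to $p$. For a large constant $\Lambda$, let
\[t_0=0,\qquad t_i=2t_{i-1}+\big\lceil\Lambda R\sqrt{1+t_{i-1}}\big\rceil .\]
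By induction, $t_i=O(R^{2-2^{1-i}})$. In this step and the next, assume that
\begin{equation}\label{eq:assume}
t_p\le T_x/4\qquad\text{and}\qquad\eta/\sqrt{1+t_{p-1}}\ge g .
\end{equation}

A direction is \emph{neglected} in $(s,t]$ if at most $s$ slots of this interval are informative. In that case at most $2s$ of the first $t$ slots are informative, and the others have $\phi=0$. For $i\le p$, apply Lemma~\ref{lem:change} with $\epsilon=\eta/\sqrt{1+t_{i-1}}$. It shows that a given test direction is neglected in $(t_{i-1},t_i]$ with $P$-probability at most $e^{10K}/\sqrt{\eta\Lambda}$.

Under $P$, the expected number of suboptimal slots is at most $R/\eta$. So this number exceeds $t_1$ with probability at most $1/(\eta\Lambda)$. Fix $\Lambda$ so large that the following event $\mathcal E$ has $P(\mathcal E)\ge1/2$: there are at most $t_1$ suboptimal slots, and no test direction is neglected in any of the $p$ intervals $(t_{i-1},t_i]$.

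\emph{Step 3: the rule prevents a further correction.} We claim that for some constant $c>0$,
\begin{equation}\label{eq:master}
R\ge c\,\epsilon\,T_x\,e^{-20K\epsilon^2t_p}\qquad\text{for all }\epsilon\in[g,\eta].
\end{equation}

Consider instance (a). On $\mathcal E$, every channel is occupied at some time in each interval. So at least $M$ stays begin in the first interval, and at least $M-K$ begin in each later one. Only $K$ stays are in progress at time $t_p$. Hence the number that have ended is at least
\[p(M-K)>K(\lceil K/N\rceil-1).\]
By \eqref{eq:once}, some user has left $\lceil K/N\rceil$ distinct channels. There is therefore a fixed set $S$ of this size for which the event
\[E=\{\text{by time $t_p$, some user has left every channel of }S\}\]
has $P(E)\ge\frac12\binom M{|S|}^{-1}$. For $\theta_S$ we have $\max\phi=K$, and this value requires every user to be on $S$. On $E$, that is impossible throughout $(t_p,T_x]$. Lemma~\ref{lem:change} with $t=n=t_p$ and $n'=T_x-t_p$ gives \eqref{eq:master}.

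Now consider (b) and (c). Suppose that $\mathcal E$ occurs and that no test direction is neglected in $(t_p,T_x]$. Take the $p-1$ intervals $(t_{i-1},t_i]$ with $2\le i\le p$, together with $(t_p,T_x]$. Each of these $p$ intervals has more than $t_1$ informative slots for every test direction. So, for every test direction, it has an informative slot in which an optimum is played.

In (b), both optima then occur in each interval. The load of channel 1 changes at least $p_b>2K$ times, whereas \eqref{eq:once} allows only $2K$ entries and exits.

In (c), each interval contains optima with all $L$ preferred loads on channel 1. By \eqref{eq:far}, the paired channels see at least $p_c(L-1)D>4rK$ entries and exits, whereas \eqref{eq:once} allows only $4rK$.

Thus, on $\mathcal E$, some test direction is neglected in $(t_p,T_x]$, and a fixed one is neglected there with probability $\Omega(1)$. Lemma~\ref{lem:change} with $t=T_x$, $n=2t_p$ and $n'=T_x-2t_p$ gives \eqref{eq:master}.

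\emph{Step 4: conclusion.} Recall that $t_p=O(R^{2-2^{1-p}})$. If $t_p>T_x/4$, then $R=\Omega(T_x^{\gamma_p})$. If $\eta/\sqrt{1+t_p}<g$, then $t_p=\Omega(\Delta^{-2})$, and so $R=\Omega(\Delta^{-\alpha_p})$. Otherwise \eqref{eq:assume} holds, and \eqref{eq:master} with $\epsilon=\eta/\sqrt{1+t_p}$ gives $R\sqrt{t_p}=\Omega(T_x)$. Hence $R^{2-2^{-p}}=\Omega(T_x)$. Together with Step 1, this proves $R=\Omega(\Phi_p)$.

Finally, let $p=1$, $x=\Delta^2R$ and $y=\Delta^3T_x\ge2$. If $t_1>T_x/4$, then $x=\Omega(y)$. Otherwise \eqref{eq:assume} holds, because $t_0=0$. Then \eqref{eq:master} with $\epsilon=g$ gives $y\le Cxe^{Cx}\le e^{2Cx}$ for a constant $C$. In both cases $x=\Omega(\log y)$.
\end{IEEEproof}

We now combine the two bounds. We say that a system $(K,M,N)$ \emph{admits exactly $p$ passes} if $R^*=\Omega(\Phi_p)$ and $R^*=O(\Phi_p\log T)$, uniformly in $\Delta$, $T_x$ and $T$.

\begin{cor}\label{cor:main}
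\begin{enumerate}
\item The system admits exactly one pass if
\begin{align}
&M>K\lceil K/N\rceil\quad\text{and}\quad K\ge N^2+20N,\qquad\text{or}\label{eq:sparse}\\
&M\ge256,\quad N\ge64M\log_2M\quad\text{and}\quad MN/4\le K\le3MN/4.\label{eq:crowded}
\end{align}
In these systems, for fixed $\beta>0$ and $T_x\ge\max\{\Delta^{-4},T^\beta\}$,
\[R^*=\Theta(\Delta^{-2}\log T),\]
with constants that also depend on $\beta$. If \eqref{eq:crowded} holds, $M\ge10^4$, $N$ divides $K$ and $T$ is large, this is also the optimal order without communication, on instances with $\min_m\mu(m,N)\ge\Delta$.
\item Fix $N$ and a non-integer $\lambda>0$. In any sequence of systems with $K\to\infty$ and $K^2/(MN)\to\lambda$, all but finitely many admit exactly $\lceil\lambda\rceil$ passes.
\item For each $N$ there are $K_1,c,C>0$, depending only on $N$, such that the following holds for every system with $K\ge K_1$. We have $R^*=O(\Phi_p\log T)$ for some $p\ge c(1+K^2/M)$, and $R^*=\Omega(\Phi_{p'})$ for some $p'\le C(1+K^2/M)$.
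\end{enumerate}
\end{cor}
\begin{IEEEproof}
1) Under \eqref{eq:sparse}, $p_a=1$, and \eqref{eq:u1} follows from $N\sqrt K\le(N^2+K)/2$. Under \eqref{eq:crowded}, \eqref{eq:u1} follows from $M/4\ge10+\sqrt M$. Take $r=\lceil\log_2(16M\log_2M)\rceil\le2\log_2M$. The conditions in (c) hold, $L-1>7rM$, and $D\ge3N/7$. Hence $(L-1)D>3rMN\ge4rK$, and $p_c=1$.

For the sharp order, use $\Phi_1\le2\Delta^{-2}$ and $\Delta^3T_x\ge T_x^{1/4}\ge\max\{2,T^{\beta/4}\}$. Theorem~\ref{thm:nocomm} applies for large $T$, because $\Delta^{-2}\log T\le\beta^{-1}\sqrt{T_x}\log T_x$.

2) The fraction in the definition of $p_a$ tends to $\lambda$, so eventually $p_a=\lceil\lambda\rceil$. For $p=\lceil\lambda\rceil$, the ratio $\sqrt{(p-1)MN}/K$ tends to a limit below one, and $\sigma/K\to0$. So \eqref{eq:u1} or \eqref{eq:u2} eventually holds.

3) Take $p=\max\{1,\lfloor c'K^2/(MN^4)\rfloor\}$ for a small absolute constant $c'$. If $p=1$, then \eqref{eq:u1} holds for large $K$. If $p\ge2$, then $pMN$ and $pN^3K$ are at most $c'K^2$, since $K<MN$, and so \eqref{eq:u2} holds for large $K$. For the lower bound, use $p_a\le1+2K^2/M$ if $M\ge2K$, and $p_b\le1+4K^2/M$ otherwise.
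\end{IEEEproof}

Setting $\Delta=0$ gives the minimax regret. For example, under \eqref{eq:sparse} or \eqref{eq:crowded} it is $T_x^{2/3}+\sqrt T$, up to a factor $\log T$.

\section{Dynamic Case}\label{sec:dynamic}
When $O(t^\zeta)$ users arrive or leave by time $t$, sub-linear regret is obtained in \cite{bmv} for $\zeta<1/2$, by restarting in super-epochs whose length reaches order $\sqrt T$. We show that this threshold cannot be raised if $T_x$ is of that order. Regret is now measured against the best configuration for the current number of users.

\begin{thm}\label{thm:dynamic}
Let $N=3$, $M\ge5$ and $K=M+1$, and suppose that $\kappa\ge2K+2$ and $2K+2\le T_x\le T/2$. There is an instance with $K$ permanent users and at most $\kappa$ arrivals and departures, all in the second half of the horizon, on which every policy that obeys the rule has regret $\Omega(\min\{\kappa T_x,T\})$. This holds even if the means and the times of the changes are known.
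\end{thm}
\begin{IEEEproof}
Let $\mu(m,1)=1$ for all $m$, $\mu(1,2)=\mu(1,3)=0.55$ and $\mu(2,2)=0.65$, with all other means zero. With $M+1$ users the reward $M+0.3$ is attainable, whereas $k(2)\le1$ gives at most $M+0.1$. With $M+2$ users the reward $M+0.65$ is attainable, whereas $k(2)\ge2$ gives at most $M+0.4$.

Within a window of $T_x$ slots, take $2K+2$ consecutive periods of length $\lfloor T_x/(2K+2)\rfloor$. Let one extra user be present during each odd period. Suppose that every period has a slot with regret below $0.2$. Then the number of permanent users on channel 2 rises between each odd period and the next period. This requires $K+1$ entries by $K$ users, contradicting \eqref{eq:once}.

Each such window therefore costs $\Omega(T_x)$ and uses $2K+2$ changes. Place $\min\{\lfloor\kappa/(2K+2)\rfloor,\lfloor T/(2T_x)\rfloor\}$ disjoint windows in the second half of the horizon.
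\end{IEEEproof}

In particular, the regret is linear when $T_x$ and $\kappa$ are both of order $\sqrt T$.

\section{Conclusion}
We showed that a fairness rule that is free when the rewards are known limits the number of times the users can explore. In two families of systems only one pass is possible, and the order $\Delta^{-2}\log T$ of \cite{bmv} is optimal for polynomially large $T_x$. For fixed $N$ and large $K$, the number of passes is of order $1+K^2/M$, and we determined it exactly when $K^2/(MN)$ approaches a non-integer limit. We have not determined it for every $(K,M,N)$, nor the best dependence of the constants on these parameters. It also remains open whether the rates for two or more passes can be attained without communication.

\begin{thebibliography}{99}
\bibitem{survey} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
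\bibitem{bmv} M. Bande, A. Magesh, and V. V. Veeravalli, ``Dynamic spectrum access using stochastic multi-user bandits,'' arXiv:2101.04388, 2021.
\bibitem{sic} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{zuo} J. Zuo and C. Joe-Wong, ``Combinatorial multi-armed bandits for resource allocation,'' arXiv:2105.04373, 2021.
\bibitem{bv} M. Bande and V. V. Veeravalli, ``Multi-user multi-armed bandits for uncoordinated spectrum access,'' arXiv:1807.00867, 2018.
\bibitem{perchet} V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, ``Batched bandit problems,'' \emph{Ann. Statist.}, vol. 44, no. 2, 2016.
\bibitem{gao} Z. Gao, Y. Han, Z. Ren, and Z. Zhou, ``Batched multi-armed bandits problem,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{slx} D. Simchi-Levi and Y. Xu, ``Phase transitions in bandits with switching constraints,'' arXiv:1905.10825, 2019.
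\bibitem{akp} A. Agarwal, S. Khanna, and P. Patil, ``A sharp memory-regret trade-off for multi-pass streaming bandits,'' arXiv:2205.00984, 2022.
\bibitem{farias} V. F. Farias and R. Madan, ``Irrevocable multi-armed bandit policies,'' arXiv:0806.4133, 2008.
\bibitem{blocking} S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai, ``Blocking bandits,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{ew} F. Eisenbrand and R. Weismantel, ``Proximity results and faster algorithms for integer programming using the Steinitz lemma,'' in \emph{Proc. SODA}, 2018.
\bibitem{belady} L. A. Belady, ``A study of replacement algorithms for a virtual-storage computer,'' \emph{IBM Syst. J.}, vol. 5, no. 2, 1966.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\end{document}
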